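# Telling a Cause from Its Proxy: The Resolution Limit of Causal Tail Coefficients

Claude

*Autonomous unpublished manuscript*

The TopHeat algorithm of Zhou et al. (2027) builds the topological layers of a heavy-tailed DAG by deciding which causal tail coefficients equal one. We ask how small a departure from one can be detected with $n$ observations. For symmetric noise with tail index $\theta$, and with hidden variables allowed, the answer is $n^{-(\theta+1)/(2\theta+1)}$. This is $n^{-2/3}$ for Cauchy noise, and it is always below $n^{-1/2}$.

Thresholding the empirical causal tail coefficient does not reach this limit. Its law at the value one has a Poisson transition at $\sqrt n$ exceedances, and thresholding fails below $n^{-1/2}$. The faster rate rests on a different fact: given that an effect takes an ordinary value, its cause has tail index $2\theta+1$, whereas a non-cause keeps the index $\theta$. We use this to construct a rank test of ancestry with a Gamma null limit, and a layer estimator with minimax optimal sample size.

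## 1 Definitions

Let $\mathcal G$ be a finite DAG with observed nodes $\mathcal V=\{1,\dots,p\}$, $p\ge2$, and any number of hidden nodes. Write $\mathrm{an}_j$ for the ancestors of $j$, and $\mathrm{An}_j=\mathrm{an}_j\cup\{j\}$. We consider the linear structural causal model (SCM)
$$X_j=\sum_{l\in \mathrm{pa}_j}\beta_{jl}X_l+\varepsilon_j=\sum_{l\in \mathrm{An}_j}\pi_{jl}\varepsilon_l ,$$
with real coefficients and $\pi_{jl}\ne0$ for $l\in\mathrm{An}_j$. The noise terms are independent and symmetric, and $P(|\varepsilon_l|>x)\sim c_lx^{-\theta}$ with $c_l,\theta>0$. Each observed $X_j$ has a continuous distribution function $F_j$. Putting $Z_l=c_l^{-1/\theta}\varepsilon_l$, we write
$$X_j=\sigma_j\sum_l a_{jl}Z_l,\qquad \sum_l|a_{jl}|^\theta=1,$$
where the scales $\sigma_j>0$ are unknown.

**Definition 1.** *For distinct $j,m\in\mathcal V$, the gap and the strength of the pair $(j,m)$ are*
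$$\eta_{jm}=\sum_{l\notin \mathrm{An}_m}|a_{jl}|^\theta,\qquad \delta_{jm}=\min_{l\in \mathrm{An}_j}|a_{ml}/a_{jl}|.$$

Both lie in $[0,1]$, and $\eta_{jm}=0$ if and only if $j\in\mathrm{an}_m$. For positive coefficients, $\delta_{jm}$ is the standardized total effect $\pi_{mj}\sigma_j/\sigma_m$. In that case Lemma 1 in Gnecco et al. (2021) gives the causal tail coefficient as
$$\Gamma_{jm}:=\lim_{u\to1^-}E\{F_m(X_m)\mid F_j(X_j)>u\}=1-\eta_{jm}/2 .$$
By their Lemma 2, the same formula holds for the two-tailed coefficient when the coefficients are real.

**Definition 2.** *An observed ancestor $j$ of $m$ is a nearest ancestor if no observed node lies strictly between $j$ and $m$ in the ancestral order. The layer $\mathcal A_t$ consists of those $m\in\mathcal V$ for which the longest ancestral chain of observed nodes ending at $m$ has $t$ steps. We write $\mathcal L=(\mathcal A_0,\mathcal A_1,\dots)$.*

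Two conjugate exponents appear throughout:
$$\kappa=\frac{2\theta+1}{\theta},\qquad \gamma=\frac{2\theta+1}{\theta+1},\qquad \frac1\kappa+\frac1\gamma=1 .$$

Gnecco et al. (2021) proved that the empirical coefficient based on $k$ exceedances is consistent. Zhou et al. (2027) state a limit theorem for it at the rate $n/\sqrt k$. Bücher and Krali (2026) point out problems with that statement, and we do not use it. They prove asymptotic normality at the rate $\sqrt k$ and construct confidence graphs, but their limiting variance is zero when $\Gamma_{jm}=1$. Pasche et al. (2023) and Leimenstoll and Schienle (2026) test the null hypothesis that a causal link or asymmetry is absent. Routh (2026) obtains exact rates for a minimum ratio estimator under nonnegative noise, where shocks cannot cancel. To our knowledge, neither the law of the empirical coefficient at one nor the smallest detectable gap has been determined.

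## 2 Statistics and hyperparameters

We observe $n$ independent copies $(X_{i,1},\dots,X_{i,p})$, with empirical distribution functions $\widehat F_j$. Let $\mathcal T_j$ index the $k$ largest observations of $X_j$. Let $\mathcal B_m=\{i:1/4\le\widehat F_m(X_{i,m})\le3/4\}$ index the middle half of $X_m$. Define
$$\widehat\Gamma_{jm}=\frac1k\sum_{i\in\mathcal T_j}\widehat F_m(X_{i,m}),\qquad N_{jm}=|\mathcal T_j\cap\mathcal B_m| .$$
The ratio $N_{jm}/k$ has the form of a conditional tail coefficient of Bücher and Krali (2026), with an indicator as the test function.

**Layer estimator.** Given an integer $q\ge1$, declare $j$ an ancestor of $m\ne j$ when $N_{jm}<q$, and take the transitive closure. Let $\widehat{\mathcal L}$ be the resulting layers, defined arbitrarily if a cycle appears.

**Ancestry test.** Rank all $n$ observations of $X_j$ from the top. Let $R_1<R_2<\cdots$ be the ranks of those with index in $\mathcal B_m$, and put
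$$S=\sum_{i=1}^q\log(R_{q+1}/R_i).$$
This is a statistic of the type of Hill (1975), applied to a joint tail as in Ledford and Tawn (1996). Let $g_{q,\alpha}$ be the $(1-\alpha)$-quantile of the $\mathrm{Gamma}(q,1)$ law. We reject $H_0:j\in\mathrm{an}_m$ when
$$(2+1/\widehat\theta)\,S>g_{q,\alpha},\tag{1}$$
where $\widehat\theta>0$ is any consistent estimator of $\theta$. Replacing the factor by 2 gives a test that uses only ranks. Neither version involves $k$.

## 3 Theoretical results for a pair of nodes

**Assumption 1.** *Up to scale, $X_j=X^0+s_nZ_0$ and $X_m=Y$, where*
$$X^0=\sum_{l=1}^Ma_lZ_l,\qquad Y=\sum_{l=1}^Mb_lZ_l,\qquad \sum_l|a_l|^\theta=\sum_l|b_l|^\theta=1 .$$
*All $b_l$ are nonzero, and the ratios $r_l=a_l/b_l$ are not all equal. The variables $Z_0,\dots,Z_M$ are independent, with symmetric densities $f_l(z)\sim\frac\theta2|z|^{-\theta-1}$ as $|z|\to\infty$. Only $s_n\ge0$ depends on $n$, and it converges to a finite limit.*

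Every ancestral pair with such noise densities has this form with $s_n=0$. When $s_n>0$, the variable $X_j$ is only a noisy proxy of a cause. Its gap is $\eta_n=s_n^\theta/(1+s_n^\theta)$.

**Theorem 1.** *Suppose that Assumption 1 holds with $a_l\ge0$ and $b_l>0$. Let $k\to\infty$, $k/n\to0$, $k/\sqrt n\to\tau\in[0,\infty]$ and $\sqrt n\,\eta_n\to h\in[0,\infty)$. Then*
$$\frac nk\,(1-\widehat\Gamma_{jm})\xrightarrow{\mathrm d}\Theta(\tau):=
\begin{cases}\mu_0,&\tau=0,\\ \mu_0+\tau^{-2}\big(N'+\sum_{i=1}^{N''}\xi_i\big),&0<\tau<\infty,\\ \mu_0+\mu_1,&\tau=\infty.\end{cases}$$
*Here $N'\sim\mathrm{Poisson}(\mu_1\tau^2)$, $N''\sim\mathrm{Poisson}(h\tau)$ and $\xi_i\sim\mathrm{Unif}(0,1)$ are independent. The constants are $\mu_0=\frac12\sum_la_l^\theta r_l^\theta$ and*
$$\mu_1=\theta^2\sum_{l<l'}\iint|zz'|^{-\theta-1}\mathbf 1\{a_lz+a_{l'}z'>1,\ b_lz+b_{l'}z'<0\}\,dz\,dz'\in(0,\infty).$$

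The choice $k=\lfloor\sqrt n\rfloor$ in Zhou et al. (2027) lies exactly at the transition. The variable $N'$ counts observations in which a large negative shock overturns the effect of an extreme cause. The variable $N''$ carries the evidence against ancestry. If $Y$ equals $\delta X^0$ plus an independent term, direct integration gives
$$\mu_0=\delta^{-\theta}/2,\qquad \mu_1=(\delta^{-\theta}-1)/2.\tag{2}$$

**Corollary 1.** *Let $Z_1,\dots,Z_6$ be independent Student variables with $\theta$ degrees of freedom, and let $s_n>0$ satisfy $s_n^\theta=o(n^{-1/2})$. Consider the fully observed model*
$$X_1=Z_1,\quad X_2=X_1+Z_2,\quad X_3=X_2+6^{1/\theta}Z_3,$$
$$X_4=Z_4,\quad X_5=X_4+s_nZ_5,\quad X_6=X_4+Z_6 .$$
*Put $\mathcal C=\mathcal V\setminus\mathcal A_0$, and let $k\to\infty$ with $k/n\to0$. With probability at least $1/2-o(1)$, there is no $\epsilon$ for which*
$$\Big\{m\in\mathcal C:\max_{j\in\mathcal C\setminus\{m\}}\widehat\Gamma_{jm}<1-\epsilon\Big\}=\mathcal A_1 .$$

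Thus no method of tuning the threshold repairs TopHeat below $n^{-1/2}$. However, an overturned effect usually lands in the opposite tail. Landing in the middle half requires an almost exact cancellation, which is rarer. The statistic $S$ exploits this.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $q$ be fixed as $n\to\infty$.*

*(a) If $s_n=0$, then $\kappa S\xrightarrow{\mathrm d}\mathrm{Gamma}(q,1)$. Hence test (1) has asymptotic level exactly $\alpha$, and its rank version is conservative.*

*(b) If $n^{1/\gamma}\eta_n\to h\in[0,\infty)$, then $n^{-1/\gamma}(R_1,\dots,R_{q+1})$ converges in law to the first $q+1$ points of a Poisson process with mean function $\mu_2x^\kappa+hx/2$. Here $\mu_2$ is the interquartile range of $Y$ multiplied by*
$$A=\frac{2^{1/\theta}\theta^2}{2\theta+1}\sum_{l<l'}|b_lb_{l'}|^\theta|r_l-r_{l'}|^{2\theta+1}.$$

*(c) If $n^{1/\gamma}\eta_n\to\infty$, then $\lim_{q\to\infty}\liminf_nP(2S>g_{q,\alpha})=1$. If in addition $\eta_n\to0$, then $S\xrightarrow{\mathrm d}\mathrm{Gamma}(q,1)$.*

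For example, take $q=30$ and $\alpha=0.05$. The rank version then has limiting power about $0.98$ whenever $n^{-1/\gamma}\ll\eta_n\ll1$, for every $\theta$ and all coefficients.

## 4 Theoretical results for topological layers

**Assumption 2.** *There is a constant $L\ge1$ such that, for every node $l$, every $j\in\mathcal V$ and every $t\ge1$:*

*(a) the law of $Z_l$ has on $\mathbb R\setminus\{0\}$ a density bounded by $L|z|^{-\theta-1}$;*

*(b) $P(|a_{jl}Z_l|>t)\ge L^{-1}|a_{jl}|^\theta t^{-\theta}$;*

*(c) $P(|X_j|>\sigma_jt)\le Lt^{-\theta}$.*

Parts (a) and (b) hold for Student and symmetric stable noise with arbitrary scales. When $\theta<2$, part (c) follows from (a) with a larger $L$, by truncating each summand at $t$ and applying Chebyshev's inequality. For such noise the assumption therefore places no restriction on the graph. For any $\theta$, part (c) follows from (a) if the number of ancestors is bounded.

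**Assumption 3.** *We have $\eta_{jm}\ge\eta$ whenever $j\notin\mathrm{An}_m$, and $\delta_{jm}\ge\delta$ whenever $j$ is a nearest ancestor of $m$.*

For fixed $\theta$ and $L$, and $\eta,\delta\in(0,1]$, let $\mathcal M(p,\eta,\delta)$ be the class of models satisfying Assumptions 2 and 3.

**Theorem 3.** *There are $C_1,c_1>0$, depending only on $\theta$ and $L$, with the following property. If*
$$C_1q/\eta\le k\le c_1q^{1/\kappa}(n\delta^\theta)^{1/\gamma},\tag{3}$$
*then in every model of $\mathcal M(p,\eta,\delta)$, the layer estimator recovers the ancestral order on $\mathcal V$, and hence $\mathcal L$, with probability at least $1-3p^2e^{-q/6}$.*

**Theorem 4.** *There are $C_2,c_2,L_0>0$, depending only on $\theta$, such that the following holds for $L\ge L_0$ and $\eta,\delta\le c_2$.*

*(a) The class $\mathcal M(2,\eta,\delta)$ contains a model with $1\in\mathrm{an}_2$ and a model with $1\notin\mathrm{an}_2$ such that the two error probabilities of any test between them sum to at least $1-C_2(n\delta^\theta\eta^\gamma)^{1/2}$.*

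*(b) If $n\le c_2\delta^{-\theta}\eta^{-\gamma}\log p$, then for every estimator of $\mathcal L$ there is a model in $\mathcal M(p,\eta,\delta)$ in which it succeeds with probability at most $\exp(-\sqrt p/12)$.*

*These models have positive coefficients. For $\theta=1$, all their noise terms are Cauchy.*

Take $q=\lceil6\log(30p^2)\rceil$ and $k=\lceil C_1q/\eta\rceil$ in Theorem 3, and note that $\exp(-\sqrt2/12)<0.9$. In the range of Theorem 4, the minimax sample size for recovering the layers with probability $0.9$ is therefore
$$n^*\asymp\delta^{-\theta}\,\eta^{-(2\theta+1)/(\theta+1)}\log p\qquad\text{for every }\theta>0 .$$
With $q\to\infty$ slowly, Theorem 3 also recovers the model of Corollary 1 whenever $s_n^\theta\gg n^{-1/\gamma}$.

These results have three limitations. The choice of $k$ in Theorem 3 uses $\eta$ and the constant $C_1$, unlike test (1). The lower bound uses hidden nodes, so it does not rule out faster procedures that assume there are none. Finally, we recover ancestors and layers, but not individual edges.

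## 5 Proof of Theorem 1

We first restate a known result on uniform samples.

**Lemma 1.** *(Wellner, 1978) Let $G_n$ be the empirical distribution function of $n$ independent uniform variables. If $nv_n\to\infty$, then $\sup_{v_n\le v\le1}|G_n(v)/v-1|\xrightarrow{\mathrm P}0$.*

The next lemma computes the cost of a cancellation. Counting the shocks needed to reach a set is the usual principle of hidden regular variation; see Forsström and Steif (2020) for stable vectors.

**Lemma 2.** *Under Assumption 1, the following hold as $t\to\infty$.*

*(i) For a bounded interval $J$ of length $|J|>0$, we have $P(X^0>t,\,Y\in J)\sim A|J|(t^{-\theta}/2)^\kappa$.*

*(ii) If the coefficients are nonnegative, then $P(X^0>t,\,Y\le y)\sim\mu_1(t^{-\theta}/2)^2$ for each $y$. Moreover, $P(X^0>t,\,Y\le\epsilon_0t)=O(t^{-2\theta})$, where $\epsilon_0=\min_l|b_l|/(2M^2)$.*

**Proof of Lemma 2:** We begin with a deterministic observation. Suppose that $\sum a_lz_l>t$ and that at most one $|z_l|$ exceeds $\epsilon_0t$. Some $l$ has $a_lz_l>t/M$, and hence $|z_l|>t/M$. Therefore
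$$\Big|\sum_l b_lz_l\Big|>2M\epsilon_0t-(M-1)\epsilon_0t>\epsilon_0t.$$
For nonnegative coefficients, this holds without the absolute value.

Thus, for large $t$, each event in the lemma forces two of the $|Z_l|$ above $\epsilon_0t$. This proves the last claim.

Three such exceedances have probability $O(t^{-3\theta})$. Together with $Y\in J$ they have probability $O(t^{-3\theta-1})$. Indeed, given all the other variables, one of the three must lie in a set of bounded length on which its density is $O(t^{-\theta-1})$. By the Bonferroni inequalities, it suffices to intersect each event with $\{|Z_l|,|Z_{l'}|>\epsilon_0t\}$ and sum over $l<l'$.

Fix such a pair, and let $x_0,y_0$ be the contributions of the other variables to $X^0,Y$. For (i), use the coordinates $\zeta=b_lZ_l/t$ and $y=Y$, so that
$$X^0=t\zeta(r_l-r_{l'})+r_{l'}(y-y_0)+x_0 .$$
The density of $b_lZ_l$ satisfies $\tilde f_l(x)\sim\frac\theta2|b_l|^\theta|x|^{-\theta-1}$. The probability in question, multiplied by $t^{2\theta+1}$, equals
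$$E\int_{\mathbb R}\int_J t^{2\theta+2}\tilde f_l(t\zeta)\,\tilde f_{l'}(y-y_0-t\zeta)\,\mathbf 1\{X^0>t,\ |Z_l|,|Z_{l'}|>\epsilon_0t\}\,dy\,d\zeta .$$
For large $t$, the integrand is at most $C|\zeta|^{-\theta-1}\mathbf 1\{|\zeta|>\epsilon_0|b_l|\}$, whatever the values of $x_0,y_0$. In the limit, the two size constraints follow from $\zeta(r_l-r_{l'})>1$ by the deterministic observation. Dominated convergence gives the limit
$$|J|\frac{\theta^2}4|b_lb_{l'}|^\theta\int_{\zeta(r_l-r_{l'})>1}|\zeta|^{-2\theta-2}d\zeta=\frac{|J|\theta^2}{4(2\theta+1)}|b_lb_{l'}|^\theta|r_l-r_{l'}|^{2\theta+1}.$$
Summing over pairs proves (i).

For (ii), use the coordinates $(z,z')=(Z_l,Z_{l'})/t$ and multiply by $t^{2\theta}$. The integrand is dominated by $C|zz'|^{-\theta-1}$ on $\{|z|,|z'|>\epsilon_0\}$, and the limits sum to $\mu_1/4$. The size constraints are again automatic in the limit, so $\mu_1<\infty$. Finally, $\mu_1>0$ because $r_l\ne r_{l'}$ for some pair. ■

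From now on, put $U=1-F_j(X_j)$ and $V=1-F_m(X_m)$, with sample copies $(U_i,V_i)$. Under Assumption 1, $F_m$ is strictly increasing, because $M\ge2$ and each $f_l$ is positive in both tails.

**Lemma 3.** *Let $u=u_n\to0$. In the respective settings of Lemma 2,*
$$P(U\le u,\,Y\in J)\sim A|J|u^\kappa+P(Y\in J)\,\eta_nu,$$
$$P(U\le u,\,Y\le y)\sim\mu_1u^2+P(Y\le y)\,\eta_nu .$$

**Proof of Lemma 3:** We use the convolution argument of Feller (1971, Section VIII.8). Let $B$ be an event of positive probability determined by $Y$. Put $Z'=s_nZ_0$, and let $0<\epsilon<1/2$. Then $P(X^0+Z'>t,B)$ is at most
$$P(X^0>(1-\epsilon)t,B)+P(Z'>(1-\epsilon)t)P(B)+P(X^0>\epsilon t)P(Z'>\epsilon t),$$
and at least
$$P(X^0>(1+\epsilon)t,B)P(|Z'|\le\epsilon t)+P(Z'>(1+\epsilon)t)P(|X^0|\le\epsilon t,B).$$
Suppose that $P(X^0>t,B)$ is asymptotic to a positive multiple of a power of $t$. Letting $t=t_n\to\infty$ and then $\epsilon\to0$ gives
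$$P(X^0+Z'>t,B)\sim P(X^0>t,B)+P(B)s_n^\theta t^{-\theta}/2 .$$
The same bounds give $P(X^0>t)\sim t^{-\theta}/2$ by induction on $M$. So the upper $u$-quantile $t$ of $X^0+Z'$ satisfies $t^{-\theta}/2\sim(1-\eta_n)u$.

Now apply Lemma 2. The factor $1-\eta_n$ can be dropped from the first term, because either it tends to one or that term is negligible. ■

**Proof of Theorem 1:** Fix $x>0$ and put $u=xk/n$. Let $t$ be the upper $u$-quantile of $X^0+s_nZ_0$, and fix $K>\max\{(2/\epsilon_0)^\theta,\max_lr_l^\theta\}$. Split
$$Q(x):=\sum_{i=1}^nV_i\mathbf 1\{U_i\le u\}=Q_1+Q_2$$
according to whether $V_i\le Ku$ or $V_i>Ku$.

We first treat $Q_1$. Since $s_n\to0$, the events $\{U\le u\}$ and $\bigcup_l\{a_lZ_l>t\}$ both have probability asymptotic to $u$. So does their intersection, by the lower bound in the preceding proof. Given $a_lZ_l>t$, we have $Y/(b_lZ_l)\to1$ in probability, so $V/u$ converges in law to $r_l^\theta$ times a uniform variable. Hence
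$$E(V;\,U\le u,\,V\le Ku)\sim\mu_0u^2.$$
Since $\mathrm{Var}(Q_1)\le K^2nu^3$ and $nu\to\infty$, we obtain $Q_1/(nu^2)\xrightarrow{\mathrm P}\mu_0$.

Next we treat $Q_2$. For large $n$, $V>Ku$ implies $Y\le\epsilon_0t/2$. Lemma 2 then gives
$$P(U\le u,V>Ku)\le P(X^0>t/2,\,Y\le\epsilon_0t/2)+P(s_nZ_0>t/2)=O(u^2+\eta_nu).\tag{4}$$
Let $\varphi\in C^1[0,1]$ with $\varphi(0)=0$. By Lemma 3, (4) and dominated convergence,
$$\begin{aligned}E\{\varphi(V);\,U\le u,V>Ku\}&=\int_0^1\varphi'(v)\,P\{U\le u,\ V>\max(v,Ku)\}\,dv\\&=\mu_1u^2\varphi(1)+\eta_nu\int_0^1\varphi(v)\,dv+o(u^2+\eta_nu).\end{aligned}\tag{5}$$
There are three cases.

- If $\tau=0$, then (4) shows that $P(Q_2\ne0)\to0$.
- If $\tau=\infty$, then $\eta_n=o(u)$. Thus (5) gives $\mathrm{Var}(Q_2)\le EQ_2\sim\mu_1nu^2\to\infty$, and $Q_2/(nu^2)\xrightarrow{\mathrm P}\mu_1$.
- If $0<\tau<\infty$, take $\varphi(v)=1-e^{-\lambda v}$ with $\lambda>0$. Then $Ee^{-\lambda Q_2}\to\exp\{-\mu_1(x\tau)^2\varphi(1)-hx\tau\int_0^1\varphi\}$, which is the required compound Poisson transform.

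In every case, $nk^{-2}Q(x)\xrightarrow{\mathrm d}x^2\Theta(x\tau)$, and this law is continuous at $x=1$. With probability tending to one, $Q(1-\epsilon)\le\sum_{i\in\mathcal T_j}V_i\le Q(1+\epsilon)$. Therefore $nk^{-2}\sum_{i\in\mathcal T_j}V_i\xrightarrow{\mathrm d}\Theta(\tau)$.

It remains to replace $V_i$ by $\widehat V_i=1-\widehat F_m(X_{i,m})$. Apply Lemma 1 with $v_n=\sqrt k/n$. With probability tending to one, $|\widehat V_i-V_i|\le o_P(1)V_i+2v_n$ uniformly in $i$. Since $kv_n=o(k^2/n)$ and $k(1-\widehat\Gamma_{jm})=\sum_{i\in\mathcal T_j}\widehat V_i$, the theorem follows. ■

**Proof of Corollary 1:** By passing to subsequences, assume that $k/\sqrt n\to\tau$. Theorem 1 applies with $h=0$ to the pairs $(2,3)$ and $(5,6)$, and their limits $\Theta,\Theta'$ are independent. By (2), the constants $(\mu_0,\mu_1)$ are $(2,3/2)$ and $(1,1/2)$, respectively. So $\Theta$ is stochastically at least $1+\Theta'$, and $P(\Theta>\Theta')\ge1/2$.

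Hence $\widehat\Gamma_{23}<\widehat\Gamma_{56}$ with probability at least $1/2-o(1)$. By independence, $\widehat\Gamma_{53}$ and $\widehat\Gamma_{63}$ tend to $1/2$, while $\widehat\Gamma_{56}\to1$. On these events, any threshold that admits node 6 also admits node 3. But $\mathcal A_1=\{2,5,6\}$. ■

## 6 Proof of Theorem 2

Put $\rho_n=n^{1/\gamma}$ in case (b), and $\rho_n=1/\eta_n$ in case (c). Then $\rho_n/n\to0$. Since $\kappa/\gamma=\kappa-1$, Lemma 3 gives, for $x>0$,
$$nP(nU/\rho_n\le x,\ Y\in J)\to\Psi(x,J):=\begin{cases}A|J|x^\kappa+hP(Y\in J)x&\text{in case (b)},\\ P(Y\in J)x&\text{in case (c)}.\end{cases}$$
By the Poisson limit theorem, the points $\{nU_i/\rho_n:Y_i\in J\}$ converge to a Poisson process with mean function $\Psi(\cdot,J)$.

Let $J$ be the interquartile interval of $Y$. Let $J^-$ and $J^+$ be obtained by moving both endpoints slightly inwards and outwards. With probability tending to one,
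$$\{i:Y_i\in J^-\}\subset\mathcal B_m\subset\{i:Y_i\in J^+\}.$$
The expected number of points in $[0,x]$ with $Y_i\in J^+\setminus J^-$ tends to $\Psi(x,J^+)-\Psi(x,J^-)$, which can be made arbitrarily small. Hence the points indexed by $\mathcal B_m$ have the same Poisson limit.

Suppose first that $\eta_n\to0$, so that $\rho_n\to\infty$. The first $q+1$ limit points lie in $(0,\infty)$ almost surely. By Lemma 1 with $v_n=\sqrt{\rho_n}/n$, the ranks of the corresponding observations equal $nU_i\{1+o_P(1)\}$. This proves (b), and its analogue in case (c).

If $e_1<e_2<\cdots$ form a unit Poisson process, then $(e_i/e_{q+1})_{i\le q}$ are uniform order statistics. So $\sum_{i\le q}\log(e_{q+1}/e_i)$ has the $\mathrm{Gamma}(q,1)$ law. The mean function is $\mu_2x^\kappa$ in (a) and $x/2$ in (c), which gives both Gamma limits. The claim on power follows because $g_{q,\alpha}/q\to1$.

Suppose now that $\eta_n\to\eta_\infty>0$. The points $nU_i$ converge to a unit Poisson process, and in the limit each belongs to $\mathcal B_m$ independently with probability $\eta_\infty/2$. Thus the $R_i$ converge jointly to the success times $R_i^*$ of Bernoulli trials. Since $R_i^*/i\to2/\eta_\infty$ almost surely,
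$$\frac1q\sum_{i\le q}\log\frac{R^*_{q+1}}{R^*_i}=\frac1q\sum_{i\le q}\log\frac{q+1}i+o(1)\to1$$
almost surely as $q\to\infty$. This proves the rest of (c). ■

## 7 Proof of Theorem 3

We need a version of Lemma 3 whose constants do not depend on the number of ancestors. We first restate the inequalities of Lévy and Hoffmann-Jørgensen.

**Lemma 4.** *(Propositions 2.3 and 6.7 in Ledoux and Talagrand (1991)) Let $W=\sum_l\xi_l$ be a finite sum of independent symmetric variables, and let $\xi^*=\max_l|\xi_l|$. For $t,s>0$,*
$$P(\xi^*>t)\le2P(|W|>t),\qquad P(|W|>2t+s)\le4P(|W|>t)^2+P(\xi^*>s).$$

Let $W'$ be either a sum over a subset of the indices, or the truncated sum $\sum_l\xi_l\mathbf 1\{|\xi_l|\le s\}$. By symmetry, $2W'-W$ has the same law as $W$. Hence
$$P(|W'|>t)\le2P(|W|>t).\tag{6}$$

**Lemma 5.** *Under Assumption 2, there is $C=C(\theta,L)$ such that, for $0<u\le1/(8L)$:*

*(i) $P(U\le u,\ \frac13\le V\le\frac23)\ge\eta_{jm}u/(48L^2)$;*

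*(ii) if $\delta_{jm}\ge\delta>0$, then $P(U\le u,\ \frac16\le V\le\frac56)\le C\delta^{-\theta-1}u^\kappa$.*

**Proof of Lemma 5:** We may take $\sigma_j=\sigma_m=1$. Assumption 2(c) then holds for all $t>0$, because $L\ge1$. Put $\xi_l=a_{jl}Z_l$.

Let $I$ be a set of nodes, and let $w=\sum_{l\in I}|a_{jl}|^\theta$. For $t\ge1$, Lemma 4 and Assumption 2(b) give
$$P\Big(\sum_{l\in I}\xi_l>t\Big)\ge\frac14\big(1-e^{-wt^{-\theta}/L}\big)\ge\frac{wt^{-\theta}}{8L}.\tag{7}$$
Take $I$ to be all nodes. It follows that there is $t\ge1$ with $P(X_j>t)=u$, and that $u/L\le t^{-\theta}\le8Lu$. Fix this $t$.

For (i), write $X_j=X'+X''$, where $X''=\sum_{l\notin\mathrm{An}_m}\xi_l$ is independent of $(X',X_m)$. By symmetry, $P(X'\ge0,\frac13\le V\le\frac23)\ge\frac16$. Multiplying by the bound (7) for $P(X''>t)$ proves (i).

For (ii), the event $\frac16\le V\le\frac56$ implies $|X_m|\le K:=(4L)^{1/\theta}$. It therefore suffices to prove
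$$P(X_j>t,\ |X_m|\le K)\le Ct^{-\theta}(\delta t)^{-\theta-1}.\tag{8}$$
Let $r$ be the smallest integer with $2^r\ge\kappa$, and put $s=3^{-r}t$. If $\delta s\le2K$, then (8) follows from Assumption 2(c). So assume that $\delta s>2K$.

First consider the event $\{\xi^*\le s\}$. On it, $X_j$ equals the sum $W'$ truncated at $s$. Put $y_i=4P(|W'|>3^is)$. Then $y_0\le8Ls^{-\theta}$ by (6), and $y_{i+1}\le y_i^2$ by Lemma 4. Hence
$$P(X_j>t,\ \xi^*\le s)\le(8Ls^{-\theta})^{2^r}\le Ct^{-2\theta-1}.$$

Next consider $\{|\xi_l|>s,\ |X_m|\le K\}$ for a fixed $l\in\mathrm{An}_j$. On this event $|a_{ml}Z_l|>\delta s$, so $Y_l=X_m-a_{ml}Z_l$ satisfies $|Y_l|>\delta s/2$. By (6), the latter has probability at most $C(\delta s)^{-\theta}$.

Given $Y_l$, the variable $Z_l$ must lie in an interval of length at most $2K/(\delta|a_{jl}|)$. It must also satisfy $|Z_l|>s/|a_{jl}|$, where its density is at most $L(|a_{jl}|/s)^{\theta+1}$. So the event has probability at most
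$$C|a_{jl}|^\theta\delta^{-\theta-1}s^{-2\theta-1}.$$
Summing over $l$, and using $\sum_l|a_{jl}|^\theta=1$ and $\delta\le1$, proves (8). ■

**Proof of Theorem 3:** Take $C_1=192L^2$. By (3), $q\le k\le c_1^\gamma n$. For small $c_1$, we therefore have $2k/n\le1/(8L)$ and $n\ge12q$.

Write $U_{i,j}=1-F_j(X_{i,j})$. For each $j$, consider the inclusions
$$\{i:U_{i,j}\le k/(2n)\}\subset\mathcal T_j\subset\{i:U_{i,j}\le2k/n\},$$
$$\{i:\tfrac13\le U_{i,j}\le\tfrac23\}\subset\mathcal B_j\subset\{i:\tfrac16\le U_{i,j}\le\tfrac56\}.$$
By Chernoff's bounds, the first line fails with probability at most $e^{-k/6}+e^{-k/4}$. The second holds when $\sup|\widehat F_j-F_j|\le1/12$, which fails with probability at most $2e^{-n/72}$ (Massart, 1990). Thus all the inclusions hold except with probability $4pe^{-q/6}$.

Suppose that they hold and that $j\notin\mathrm{An}_m$. By Lemma 5(i), $N_{jm}$ is bounded below by a binomial variable with mean at least $\eta k/(96L^2)\ge2q$. That variable is below $q$ with probability at most $e^{-q/4}$.

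Suppose instead that $j$ is a nearest ancestor of $m$. By Lemma 5(ii), $N_{jm}$ is bounded above by a binomial variable with mean at most
$$Cn\delta^{-\theta-1}(2k/n)^\kappa=C(2k)^\kappa(n\delta^\theta)^{1-\kappa}\le C(2c_1)^\kappa q\le q/2,$$
for small $c_1$. That variable reaches $q$ with probability at most $e^{-q/6}$.

The total failure probability is at most $(4p+p^2)e^{-q/6}\le3p^2e^{-q/6}$. Otherwise, every declared ancestor is a true one and every nearest ancestor is declared. The transitive closure is then the ancestral order. ■

## 8 Proof of Theorem 4

All constants in this section depend only on $\theta$. We construct a causal model and a confounded model that are hard to distinguish. When $\theta\ge2$, we hide their difference in the bulk by matching moments, a device familiar from Lepski et al. (1999).

Put $d=\lfloor\theta/2\rfloor+1$, $\omega=2\eta$ and $\beta=2\delta$. Let $W_1,W_2$ have the Student density $f$ with $\theta$ degrees of freedom, scaled so that $P(|W_1|>t)\sim t^{-\theta}$. Let
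$$\nu(dz)=\tfrac\theta2|z|^{-\theta-1}dz,$$
on $\mathbb R\setminus\{0\}$ if $\theta<2$, and on $\{|z|>1\}$ if $\theta\ge2$. For $0\le i\le d$, let $E_i$ be symmetric and infinitely divisible, with no Gaussian part and with Lévy measure $\omega_i\nu$, where $\omega_i=\omega\binom di$. All these variables are independent. Set
$$X_1=W_1+\sum_iE_i,\qquad X_2=\beta W_1+\sum_ii\beta E_i+W_2 .$$
Let $P_0$ be the law of $(X_1,X_2)$ when the sums run over odd $i$, and $P_1$ the law when they run over even $i$.

Under $P_0$, we have $X_2=\beta X_1+\sum_i(i-1)\beta E_i+W_2$. This is an SCM with the edge $1\to2$ and hidden nodes $E_i$. Under $P_1$, we take $E_0$ as the noise of node 1, and $W_1,E_2,E_4,\dots$ as hidden common parents. Then neither observed node is an ancestor of the other.

**Lemma 6.** *For small $c_2$ and large $L_0$, both models belong to $\mathcal M(2,\eta,\delta)$.*

**Proof of Lemma 6:** In both models, $\sigma_1^\theta=1+2^{d-1}\omega$ and $1\le\sigma_2^\theta\le1+(d\beta)^\theta\sigma_1^\theta$. Choose $c_2$ so small that $2^{d-1}\omega\le1$, $d\beta\le1$, $\sigma_2\le2$ and $\eta\le2^{-\theta}$. Then:

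- under $P_0$, $\delta_{12}=\beta\sigma_1/\sigma_2\ge\delta$;
- under $P_1$, $\eta_{12}=\omega/\sigma_1^\theta\ge\eta$;
- under both, $\eta_{21}=\sigma_2^{-\theta}\ge\eta$.

This gives Assumption 3.

Assumption 2(a,b) holds for $W_1,W_2$. It also holds for the $E_i$ when $\theta<2$, since they are then stable.

When $\theta\ge2$, $E_i$ is compound Poisson with rate $\omega_i\le1$. If a sum of $r$ jumps equals $z$, then one jump has size at least $|z|/r$. So the density of $\nu^{*r}$ is at most $\frac\theta2r^{\theta+2}|z|^{-\theta-1}$. Summing over $r$ bounds the density of $E_i$ off zero by $C\omega_i|z|^{-\theta-1}$. Dominated convergence also gives $P(|E_i|>t)\sim\omega_it^{-\theta}$. This proves (a).

The event of exactly one jump gives $P(|E_i|>t)\ge e^{-1}\omega_it^{-\theta}$ for $t\ge1$. This proves (b), because all total effects are at most one and $\sigma_1,\sigma_2\ge1$. Part (c) follows from (a), since the number of ancestors is bounded. ■

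Write $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 7.** *We have $\mathrm H^2(P_0,P_1)\le C\beta^\theta\omega^\gamma$.*

**Proof of Lemma 7:** Use the coordinates $(x,w)=(X_1,X_2-\beta X_1)$. Both laws are then convolutions with $\phi(x,w)=f(x)f(w)$. A jump $z$ of $E_i$ contributes the vector $(z,(i-1)\beta z)$.

We first truncate the jumps. Put $T=\beta^{-1}\omega^{-1/(\theta+1)}$. Deleting the jumps with $|z|>T$ changes each law, in total variation, by at most
$$2^{d-1}\omega T^{-\theta}=2^{d-1}\beta^\theta\omega^\gamma.$$
The change in $\mathrm H^2$ is at most twice this. Deleting the jumps with $|z|\le\epsilon$ has a vanishing effect as $\epsilon\to0$, because translation of $\phi$ is continuous in $L^1$. It therefore suffices to prove the bound, uniformly in $\epsilon$, with $\nu$ replaced by its restriction $\bar\nu$ to $\{\epsilon<|z|\le T\}$.

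We next interpolate between the two laws. Their jump parts are now compound Poisson. Their Lévy measures $\Lambda_0,\Lambda_1$ on $\mathbb R^2$ have equal mass, since the odd and even binomial coefficients have equal sums. For $v\in[0,1]$, let $\Pi_v$ be compound Poisson with Lévy measure $(1-v)\Lambda_0+v\Lambda_1$, and put $\psi_v=\phi*\Pi_v$.

Differentiating the convolution exponential gives $\partial_v\psi_v=D*\Pi_v$, where $D=\phi*(\Lambda_1-\Lambda_0)$. The Cauchy–Schwarz inequality gives $(D*\Pi_v)^2\le\psi_v\cdot\{(D^2/\phi)*\Pi_v\}$. Therefore
$$\mathrm H^2(\psi_0,\psi_1)\le\frac14\int_0^1\!\!\iint\frac{(\partial_v\psi_v)^2}{\psi_v}\,dx\,dw\,dv\le\frac14\iint\frac{D^2}{\phi}.\tag{9}$$
Explicitly,
$$D(x,w)=\omega\int f(x-z)\Delta_{\beta z}(w)\,\bar\nu(dz),\qquad\Delta_s(w)=\sum_{i=0}^d(-1)^i\binom di f(w-(i-1)s).$$

The Student density satisfies $f(x)\asymp(1+|x|)^{-\theta-1}$ and $|f^{(r)}|\le C_rf$. It follows that $f*f\le Cf$ and $f(w-s)\le C(1+|s|)^{\theta+1}f(w)$. Since $\Delta_s$ is a difference of order $d$, we obtain
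$$\chi(s):=\int\frac{\Delta_s(w)^2}{f(w)}\,dw\le\begin{cases}C|s|^{2d},&|s|\le1,\\ C|s|^{\theta+1},&|s|>1.\end{cases}\tag{10}$$

Split $D=D_1+D_2$ according to whether $|z|>1$ or $|z|\le1$. For $D_1$, note that $\int_{|z|>1}f(x-z)\nu(dz)\le C(f*f)(x)\le Cf(x)$. By Cauchy–Schwarz,
$$D_1(x,w)^2\le C\omega^2f(x)\int_{1<|z|\le T}f(x-z)\Delta_{\beta z}(w)^2\,\nu(dz).$$
Divide by $\phi$, integrate, and substitute $s=\beta z$. Using (10) and $2d>\theta$, we get
$$\iint\frac{D_1^2}\phi\le C\omega^2\beta^\theta\int_{|s|\le\beta T}\chi(s)|s|^{-\theta-1}ds\le C\omega^2\beta^\theta(1+\beta T)\le C\beta^\theta\omega^\gamma .$$

The term $D_2$ is nonzero only if $\theta<2$, in which case $d=1$. The function $z\mapsto f(x-z)\{f(w+\beta z)-f(w)\}$ vanishes at zero. On $[-1,1]$, its second derivative is bounded in absolute value by $C\beta\phi(x,w)$. Its linear term integrates to zero, by the symmetry of $\bar\nu$. Since $\int_{|z|\le1}z^2\nu(dz)<\infty$, we obtain $|D_2|\le C\omega\beta\phi$. Hence
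$$\iint\frac{D_2^2}{\phi}\le C\omega^2\beta^2\le C\beta^\theta\omega^\gamma.$$
Inserting both bounds into (9) proves the lemma. ■

**Proof of Theorem 4:** Write $\mathrm H=\mathrm H(P_0,P_1)$. By Lemma 7, $\mathrm H^2\le C\delta^\theta\eta^\gamma$, which is at most one for small $c_2$. The smallest possible sum of the two error probabilities is $e_n=\int\min(dP_0^n,dP_1^n)$. Le Cam's inequalities (Tsybakov, 2009, Section 2.4) give
$$e_n\ge1-\sqrt n\,\mathrm H,\qquad e_n\ge\tfrac12(1-\mathrm H^2/2)^{2n}\ge\tfrac12e^{-2n\mathrm H^2}.$$
The first inequality proves (a).

For (b), take $\lfloor p/2\rfloor\ge p/3$ independent pairs, with one isolated Student node if $p$ is odd. Assign $P_0$ or $P_1$ to each pair by an independent fair coin. Nodes in different components have gap one, so by Lemma 6 every resulting model lies in $\mathcal M(p,\eta,\delta)$.

The second node of a pair belongs to $\mathcal A_1$ under $P_0$ and to $\mathcal A_0$ under $P_1$. Recovering $\mathcal L$ therefore identifies every coin. Since the posterior factorizes over the pairs, the average success probability of any estimator is at most $(1-e_n/2)^{\lfloor p/2\rfloor}$.

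For small $c_2$, the condition on $n$ gives $e^{-2n\mathrm H^2}\ge p^{-1/2}$. The average success probability is then at most $\exp(-\sqrt p/12)$, and so is the success probability in at least one of the models. ■
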